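# Minimax-Optimal Clipped Q-Learning, With and Without a Fail State

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping the Q-learning target at a threshold $\lambda$ solves a robust MDP whose transitions are regularized in total variation. Let $L=\min\{\lambda,H\}$. Assuming a fail state, Liu & Xu (2026) proved regret $\tilde O(\sqrt{(1+L)H^3SAK})$ plus a large lower-order term. We give a model-free algorithm with regret $\tilde O(L\min\{K,\sqrt{HSAK}\})$, and a matching lower bound for every $\lambda>0$ and $K\ge1$. The algorithm also has polylogarithmic gap-dependent regret. We then drop the fail state. If the clipped optimal values are at most $B$ and the worst-case visitation ratio is at most $C$, the regret is $\tilde O(\sqrt{CLB\,HSAK}+CB\,HSA)$. For $8\le 8\lambda\le B\le H$, the leading term is optimal in every parameter, up to logarithms.

## 1. Introduction

Q-learning (Watkins & Dayan, 1992) moves its estimate toward the target $r+\max_{a'}Q(s',a')$. Liu & Xu (2026) showed that the clipped target $r+\min\{\max_{a'}Q(s',a'),\lambda\}$ belongs to a regularized robust MDP (RRMDP). In this model an adversary may alter each transition at price $\lambda$ per unit of total variation (TV) distance. With $S$ states, $A$ actions, horizon $H$, $K$ episodes and a fail state, their sharpest regret bound (their Theorem 4.3) is

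$$\tilde O\Big(\sqrt{\min\{1+\lambda,H\}H^3SAK}+\sqrt{\min\{1+\lambda,H\}^3H^6S^3A^3}\Big).\tag{1.1}$$

Write $L=\min\{\lambda,H\}$. Two losses enter (1.1). The learning rate effectively keeps only a $1/H$ fraction of the samples. Also, the variance of an episode is bounded by $O((1+L)H)$, although the clipped values form a supermartingale in $[0,L]$ and so have total variance $O(L^2)$.

This paper removes both losses. Its contributions are the following.

- **The optimal rate with a fail state.** An algorithm with $\tilde O(HSA)$ memory has regret $\tilde O(L\sqrt{HSAK})$. This improves the leading term of (1.1) by a factor of at least $H/\sqrt L\ge\sqrt H$, up to logarithms, and removes the second term. We also prove mistake bounds and a gap-dependent bound.
- **The rate without a fail state.** Suppose the smallest optimal value is at most $m$ and the visitation ratio is at most $C$. The leading term becomes $\sqrt{C\lambda(\lambda+m)HSAK}$, and it never exceeds $\sqrt{CLH^2SAK}$. The model-based method of He et al. (2025) has leading term $\sqrt{CH^4S^2AK}$.
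- **Lower bounds.** We prove matching lower bounds in both settings.

**Notations:** We write $[V]_\alpha=\min\{V,\alpha\}$, $y_+=\max\{y,0\}$ and $\mathrm{sp}(V)=\max V-\min V$. A triple is $x=(h,s,a)$. For a sequence $f=(f_h)_{h\le H+1}$ of functions on states, $P_xf$ and $\mathrm{Var}_x(f)$ are the mean and variance of $f_{h+1}(s')$ under the nominal law $s'\sim P^0_h(\cdot|s,a)$.

## 2. Related Work

**Robust and regularized MDPs.** RRMDPs were developed by Yang et al. (2023) and Tang et al. (2025). The closest online results are Liu & Xu (2026) and He et al. (2025). The latter introduced the visitation ratio and proved an $\Omega(\sqrt{CK})$ lower bound. Lu et al. (2024) treat a hard TV constraint with a model-based algorithm.

**Q-learning.** For standard MDPs, Jin et al. (2018) gave the analysis on which (1.1) builds. Li et al. (2021) reach the minimax rate with a model-free method after a burn-in period. Zhang et al. (2024) remove the burn-in with a model-based method. Our gap-dependent bound has the form introduced by Simchowitz & Jamieson (2019). Chen et al. (2025) obtain a factor $H^2$ per inverse gap with a model, and Zhang et al. (2026) obtain $H^5$ for Q-learning. None of these works covers the clipped objective.

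**Borrowed techniques.** Chen, Lu & Zhang (2026) estimate differences of dyadic value snapshots, and bound their variance through the supermartingale property of optimistic values. We use both ideas. They have a generative model and limit the size of each update. Our data arrive online and our updates can be large, which Lemma A.4 handles. Obtaining optimism from shrunken batch means is due to Cassel et al. (2024) and Cassel & Rosenberg (2026). Our hard instances combine the waiting states of Domingues et al. (2021) with a rarely visited state, as in He et al. (2025).

## 3. Preliminary

An RRMDP has unknown nominal kernels $P^0_h$, rewards $r(x)\in[0,1]$ and a regularizer $\lambda>0$. We take the rewards as known; Remark A.6 treats rewards that are seen only when collected. With $D_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$, a Markov policy $\pi$ has value

$$V^\pi_h(s)=\inf_P\mathbb E^{\pi,P}\Big[\sum_{t=h}^H\big(r(x_t)+\lambda D_{\rm TV}(P_t(\cdot|s_t,a_t),P^0_t(\cdot|s_t,a_t))\big)\Big|s_h=s\Big].$$

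Let $V^\star_h=\max_\pi V^\pi_h$. Define the monotone operator $\mathrm{clip}(V)=[V]_{\lambda+\min V}$.

**Proposition 3.1** (Liu & Xu, 2026, Propositions 3.4 and 3.6). *For any distribution $\mu^0$ and any function $V$ on the states,*

$$\min_\mu\{\mathbb E_\mu V+\lambda D_{\rm TV}(\mu,\mu^0)\}=\mathbb E_{\mu^0}\mathrm{clip}(V).$$

*One minimizer moves the mass of $\{V>\lambda+\min V\}$ to a minimizer of $V$ and changes nothing else.*

Their restriction to $V\in[0,H]$ is removed by shifting and rescaling. Put $U^\pi_h=\mathrm{clip}(V^\pi_h)$ and $U^\star_h=\mathrm{clip}(V^\star_h)$. The robust Bellman equations (Yang et al., 2023; Tang et al., 2025) become

$$Q^\pi(x)=r(x)+P_xU^\pi,\qquad Q^\star(x)=r(x)+P_xU^\star.\tag{3.1}$$

Here $V^\pi_h(s)$ is the $\pi$-average of $Q^\pi(h,s,\cdot)$, $V^\star_h(s)=\max_aQ^\star(h,s,a)$, and all values vanish at step $H+1$. A *worst-case kernel* for $\pi$ is one whose rows attain the minimum in Proposition 3.1 for $V^\pi_{h+1}$.

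In episode $k$ the learner receives an arbitrary initial state $s^k_1$ and runs a Markov policy $\pi^k$ under $P^0$. Set

$$\varepsilon_k=V^\star_1(s^k_1)-V^{\pi^k}_1(s^k_1),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\varepsilon_k.$$

Let $\mathrm{gap}(x)=V^\star_h(s)-Q^\star(x)$, and let $\mathrm{gap}_{\min}$ be its least positive value. If no gap is positive, every policy is optimal.

## 4. Algorithm Design and Main Results

Without assumptions the regret can be linear (Liu & Xu, 2026, Theorem 4.5). We work under *either* of the following two.

**Assumption 4.1** (Fail state). Some state $s_f$ is absorbing and has zero reward at every step and under every action. In this case we set $B=L$ and $C=1$.

Under this assumption $U^\pi=[V^\pi]_L$. Liu & Xu also consider an adversary confined to the nominal support, with $s_f$ in every support. That variant has the same equations (3.1), so our fail-state results apply to it too.

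**Assumption 4.2** (Bounded visitation ratio; He et al., 2025). Every deterministic policy $\pi$ has a worst-case kernel $P^\dagger$ with
$$\Pr\nolimits^{\pi,P^\dagger}(s_h=s)\le C\Pr\nolimits^{\pi,P^0}(s_h=s)$$
for all $h$, $s$ and all initial states that can occur. In this case $B\in[L,H]$ is any known bound on $U^\star_h$ for $h\ge2$.

The choice $B=H$ is always valid. Since $\min V^\star_h$ is nonincreasing in $h$, the choice $B=\min\{\lambda+m,H\}$ is valid whenever $\min V^\star_1\le m$. The algorithm does not need to know $C$.

**Tables.** After $t$ episodes the Q-table is $r+G^t$. Define $V^t_{H+1}=0$ and

$$V^t_h(s)=\max_a\,(r+G^t)(h,s,a),\qquad U^t_h=[\mathrm{clip}(V^t_h)]_B.\tag{4.1}$$

When $B=L$, this is plain clipping at $L$. Throughout, $p\in(0,1)$ and $\iota=\lceil\log_2(4HSAKB/(Lp))\rceil\ge3$.

**Blocks.** For an integer $b\ge1$, let $b^-$ be $b$ with its lowest nonzero binary digit cleared. Block $b$ is the dyadic interval $(b^-,b]$, and its increment is $D^b=U^{b^-}-U^b$. Put $\mathcal I(0)=\emptyset$ and $\mathcal I(t)=\{t\}\cup\mathcal I(t^-)$. For example, $\mathcal I(11)=\{11,10,8\}$. Then

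$$U^t=U^0-\sum_{b\in\mathcal I(t)}D^b.\tag{4.2}$$

**Estimators.** Each pair $(x,b)$ deals its samples in rotation into $26\iota$ groups. If group $j$ holds $n_j$ samples with sum $\Sigma_j$, the estimate of $P_xD^b$ is

$$\hat\mu_b(x)=\min_j\frac{\Sigma_j}{n_j+1}.$$

**Algorithm 1** Dyadic Clipped Q-Learning

**Require:** $\lambda,B,K,p$. Initialize $G^0\equiv B$. For $k=1,\dots,K$:

1. Receive $s_1^k$ and run a deterministic policy $\pi^k$ that is greedy for $r+G^{k-1}$.
2. For each visited triple $x=(h,s,a)$ with next state $s'$, and each $b\in\mathcal I(k-1)$, add the sample $D^b_{h+1}(s')$ to the estimator $(x,b)$.
3. For each visited triple, set
$$G^k(x)=\min\Big\{G^{k-1}(x),\ \Big(B\,\mathbb 1\{h<H\}-\sum_{b\in\mathcal I(k-1)}\hat\mu_b(x)\Big)_+\Big\}.$$
Leave the other entries unchanged.
4. Store $U^k$ and open empty estimators for block $k$. Discard all snapshots and estimators whose index is outside $\mathcal I(k)\cup\{0\}$.

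The algorithm stores $O(HSA\iota^2)$ numbers and no transition model.

**Theorem 4.3.** *Suppose Assumption 4.1 or Assumption 4.2 holds. There is an absolute constant $c$ such that, with probability at least $1-p$, Algorithm 1 satisfies*

$$\sum_{k=1}^K\frac{\varepsilon_k^2}{L+\varepsilon_k}\le\Lambda:=c\,\iota^{11}\,CB\,HSA,\qquad \mathrm{Regret}(K)\le\sqrt{L\Lambda K}+\Lambda .$$

*Under Assumption 4.1 it also satisfies*

$$\sum_{k=1}^K\varepsilon_k^2\le2c\,\iota^{11}L^2HSA,\qquad \mathrm{Regret}(K)\le L\min\big\{K,\sqrt{2c\,\iota^{11}HSAK}\big\}.$$

The bound on squares is stronger than the regret bound. It shows, for all $\epsilon>0$ at once, that only $\tilde O(L^2HSA/\epsilon^2)$ of the $K$ policies are $\epsilon$-suboptimal. The same run also adapts to the gaps.

**Theorem 4.4.** *Under Assumption 4.1, with probability at least $1-p$, the bounds of Theorem 4.3 hold together with*

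$$\mathrm{Regret}(K)\le c\,\iota^{11}\sum_x\frac{L^2}{\max\{\mathrm{gap}(x),\mathrm{gap}_{\min}\}}.$$

### 4.1. Tightness of the Upper Bounds

Let $S\ge3$, $A\ge2$, $H\ge4$ and $K\ge1$. Below, $c'>0$ is an absolute constant, and the learner may use unlimited memory.

**Theorem 4.5.** *For every $\lambda>0$ and every learner, some RRMDP satisfying Assumption 4.1, with $s_f$ in every support, has*
$$\mathbb E\,\mathrm{Regret}(K)\ge c'L\min\{K,\sqrt{HSAK}\}.$$
*For each $0<\Delta\le L/32$, some such RRMDP has $\mathrm{gap}_{\min}\ge\Delta$ and $\mathbb E\,\mathrm{Regret}(K)\ge c'\min\{\Delta K,L^2HSA/\Delta\}$.*

**Theorem 4.6.** *Let $C\ge1$ and $8\le8\lambda\le B\le H$. For every learner, some RRMDP satisfying Assumption 4.2 with these values of $B$ and $C$ has*
$$\mathbb E\,\mathrm{Regret}(K)\ge c'\min\{BK,\sqrt{C\lambda B\,HSAK}\}.$$

With a fail state, Theorem 4.3 is therefore optimal up to logarithms for all $\lambda$ and $K$. In the range of Theorem 4.6, it is optimal once $K\ge CB\,HSA/\lambda$. Even when $C=1$, the absence of a fail state can raise the minimax regret by a factor of order $\sqrt{H/\lambda}$.

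## 5. Conclusions

With a fail state, the minimax regret of TV-regularized robust MDPs is $\tilde\Theta(L\min\{K,\sqrt{HSAK}\})$, and a model-free algorithm attains it. Without one, the leading term grows by a factor $\sqrt{CB/L}$.

Several limitations remain. We changed the algorithm, and claim no better bound for the update of Liu & Xu. Our logarithmic factors are larger than theirs, and we report no experiments. The lower bound without a fail state covers only $1\le\lambda\le B/8$. Finally, we do not show that the additive term $\Lambda$ is necessary when $B\gg\lambda$.

## A. Proof of the Upper Bounds in Section 4

### A.1. Proof of Theorem 4.3

The tables $G^t$ and $U^t$ take values in $[0,B]$ and are nonincreasing in $t$. Thus $D^b\ge0$. Also, $U^0_h\equiv B$ for $h\le H$, and both $U^t_h$ and $U^\star_h$ have span at most $L$.

Let $\ell=\lceil\log_2K\rceil\le\iota-2$. We use three facts about binary expansions, for $t<K$:

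- $|\mathcal I(t)|\le\ell$, and the blocks $b<K$ have at most $\ell$ different lengths.
- $\mathcal I(t)\cup\{0\}$ consists of the numbers $2^j\lfloor t/2^j\rfloor$ for $j\ge0$.
- If block $b$ has length $2^j$, then $2^{j+1}$ divides $b^-$, and $b\in\mathcal I(t)$ exactly when $b\le t<b+2^j$.

When $x$ is fixed, write $\mu_b=P_xD^b$ and $\sigma_b^2=\mathrm{Var}_x(D^b)$. Blocks of equal length are disjoint, so

$$\sum_{b<K}\mu_b\le\iota B.\tag{A.1}$$

**Lemma A.1.** *There is an event $\Omega_0$ of probability at least $1-p/8$ on which every estimator $(x,b)$ with $N\ge1$ samples satisfies*

$$0\le\mu_b-\hat\mu_b(x)\le\frac{11\iota\sigma_b}{\sqrt N}+\frac{52\iota^2\mu_b}N.$$

*Proof.* Condition on the first $b$ episodes, which fixes $D^b$. The next states at successive later visits to $x$ are i.i.d.; extend them by independent draws to a sequence of length $K$. The case $\mu_b=0$ is trivial, so assume $\mu_b>0$.

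Fix $N\le K$. By Lemma C.1, the groups satisfy $\Sigma_j<(n_j+1)\mu_b$ independently, each with probability at least $1/13$. Hence $\Pr(\hat\mu_b>\mu_b)\le(12/13)^{26\iota}\le e^{-2\iota}$.

By Lemma C.2, a given group of given size $n$ satisfies
$$n\mu_b-\Sigma_j\le2\sigma_b\sqrt{n\iota}+\tfrac43\mu_b\iota$$
except with probability $e^{-2\iota}$. There are $K$ pairs of a group and a positive size, and the inequality is trivial for $n=0$. It implies
$$\mu_b-\frac{\Sigma_j}{n+1}\le2\sigma_b\sqrt{\frac{\iota}{n+1}}+\frac{2\iota\mu_b}{n+1}.$$
Since $n_j+1\ge N/(26\iota)$, the upper bound follows. The total failure probability is at most $2HSAK^2e^{-2\iota}\le p/8$. □

**Lemma A.2.** *On $\Omega_0$, for every $t$ and every $x=(h,s,a)$,*
$$G^t(x)\ge P_xU^t,\qquad U^t_h(s)\ge P_xU^t,\qquad V^t_h\ge V^\star_h,\qquad U^t_{h+1}\ge U^\star_{h+1}.$$

*Proof.* By (4.2), the target used in episode $k$ equals
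$$P_xU^{k-1}+\sum_{b\in\mathcal I(k-1)}(\mu_b-\hat\mu_b(x)).\tag{A.2}$$
For $k\le t$ this is at least $P_xU^t$, and so is the initial value $B$. This proves the first claim.

It follows that $V^t_h(s)\ge P_xU^t$. Hence $\lambda+\min V^t_h\ge\lambda+\min U^t_{h+1}\ge\max U^t_{h+1}$. Now $U^t_h(s)$ is the minimum of $V^t_h(s)$, $\lambda+\min V^t_h$ and $B$, and each of these is at least $P_xU^t$. This proves the second claim.

The last two claims follow by backward induction. The induction uses the first claim, (3.1), the monotonicity of clip, and $U^\star_{h+1}\le B$. □

Next we split a variance according to the size of the values that produce it. Let $\mathcal D=\{B2^{-1},\dots,B2^{-\iota}\}$ and $\delta_0=B2^{-\iota}$. For $\delta\in\mathcal D$ define

$$\phi_\delta(y)=\frac1\delta\int_\delta^{2\delta}(y-v)_+\,dv,\qquad \mathcal J_{x,\delta}(f)=P_x\phi_\delta(f)-\phi_\delta(P_xf)\ge0.$$

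The function $\phi_\delta$ is convex, nondecreasing and 1-Lipschitz, and it vanishes on $(-\infty,\delta]$. It is therefore superadditive on $[0,\infty)$. For $y\in[0,B]$ we have $\sum_\delta2\delta\phi_\delta(y)=(y-\delta_0)_+^2$ and $0\le y^2-(y-\delta_0)_+^2\le2\delta_0y$. Consequently

$$\sigma_b^2\le2\sum_{\delta\in\mathcal D}\delta\,\mathcal J_{x,\delta}(D^b)+2\delta_0\mu_b.\tag{A.3}$$

Define

$$e_b(x)=\delta_0+\frac{\mathrm{Var}_x(U^{b^-})}{2L}+\frac{\mathrm{Var}_x(U^b)}{2L}+\sum_{\delta\in\mathcal D}\ \sum_{i\in\mathcal I(b^-)\cup\{0\}}\mathcal J_{x,\delta}(U^i-U^b),$$

and let $\mathcal E^t(x)=\sum_{b\in\mathcal I(t)}e_b(x)$. The next lemma bounds sums of $\mathcal E^t$ along a trajectory.

**Lemma A.3.** *On $\Omega_0$, for every $t<K$ there are functions $\Psi^t_h$ with values in $[0,\iota^3B]$ and span at most $\iota^3L$ such that*
$$\mathcal E^t(x)\le\Psi^t_h(s)-P_x\Psi^t\quad\text{for all }x=(h,s,a).$$

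*Proof.* The sum $\mathcal E^t$ has at most $\ell(3+\iota\ell)\le\iota^3$ terms. It suffices to bound each term by $\psi_h(s)-P_x\psi$, for some $\psi$ with values in $[0,B]$ and span at most $L$.

For the constant $\delta_0$, take $\psi_h=(H+1-h)\delta_0$.

For a variance term, let $U$ be the snapshot and put $W_h=U_h-\min U_h\in[0,L]$. Lemma A.2 gives $\min U_h\ge\min U_{h+1}$, and hence $(W_h(s)-P_xW)_+\le U_h(s)-P_xU$. Thus
$$\mathrm{Var}_x(U)=P_xW^2-(P_xW)^2\le P_xW^2-W_h(s)^2+2L\,(U_h(s)-P_xU).$$
Take $\psi_h=U_h-W_h^2/(2L)$, which lies between $\min U_h$ and $U_h$.

For $\mathcal J_{x,\delta}(U^i-U^b)$, let $F(y,y')=y-\phi_\delta(y-y')$ and $\psi_h=F(U^i_h,U^b_h)$. The map $F$ is nondecreasing in both arguments. It satisfies $F(0,0)=0$ and $F(y+v,y'+v)=F(y,y')+v$. So $\psi$ has the required range and span. By Lemma A.2,
$$\psi_h(s)\ge F(P_xU^i,P_xU^b)=P_x\psi+\mathcal J_{x,\delta}(U^i-U^b).\qquad\square$$

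The following lemma is the main step. It controls one triple across all episodes. Put
$$w^t=L+\max_{2\le h\le H+1}\max_s\,(U^t_h-U^\star_h)(s).$$
This sequence is nonincreasing and lies in $[L,2B]$.

**Lemma A.4.** *On $\Omega_0$, fix $x$ and $t_0<K$, and let $\mathcal B=\bigcup_{t_0\le t<K}\mathcal I(t)$. Then*
$$\sum_{b\in\mathcal B}\frac{\sigma_b^2}{e_b(x)}\le7\iota^4w^{t_0}.$$

*Proof.* Write $w=w^{t_0}$ and $e_b=e_b(x)$.

*Blocks that start before $t_0$.* Suppose $b\in\mathcal B$ has length $2^j$ and $b^-<t_0$. Then $b^-<t_0<b^-+2^{j+1}$, so there is at most one such block of each length. Each satisfies $\sigma_b^2\le2\mathrm{Var}_x(U^{b^-})+2\mathrm{Var}_x(U^b)\le4Le_b$. Together they contribute at most $4\iota w$.

*The remaining blocks.* Call this set $\mathcal B'$, and put $U^t=U^K$ for $t>K$. Call a dyadic interval $I=(i,i']$ *admissible* if $I\subseteq(t_0,2^\ell]$. Its *mass* is $P_x(U^i-U^{i'})$. Every block of $\mathcal B'$ is admissible.

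By Lemma A.2, each entry of $U^t_{h+1}$ decreases by at most $w$ after time $t_0$. So the admissible intervals of any one length have total mass at most $w$. In particular, $\sum_{\mathcal B'}\mu_b\le\iota w$. Also, $\mathcal J_{x,\delta}(D^b)=0$ for $b\in\mathcal B'$ and $\delta\ge w$.

Fix $\delta<w$. Call an admissible interval *heavy* if its mass exceeds $\delta$, and *light* otherwise. At most $\iota w/\delta$ intervals are heavy, and each heavy block has $\mathcal J_{x,\delta}(D^b)/e_b\le1$.

A maximal light interval is either a half of a heavy interval or a maximal admissible interval. There is at most one maximal admissible interval of each length. Hence there are at most $3\iota w/\delta$ maximal light intervals.

Fix one of them, $I=(i,i']$, and fix a length. Let $b_1<b_2<\cdots$ be the blocks of $\mathcal B'$ of that length inside $I$, and put $y_j=\mathcal J_{x,\delta}(D^{b_j})$. Rounding $b_j^-$ down to a multiple of $|I|$ gives $i$. So $\mathcal J_{x,\delta}(U^i-U^{b_j})$ is one of the terms of $e_{b_j}$.

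Every increment within $I$ has mean at most $\delta$, and $\phi_\delta$ vanishes at such a mean. Monotonicity and superadditivity therefore give
$$\mathcal J_{x,\delta}(U^i-U^{b_j})=P_x\phi_\delta(U^i-U^{b_j})\ge\sum_{j'\le j}P_x\phi_\delta(D^{b_{j'}})=y_1+\dots+y_j.$$
Since $\sum_jy_j\le\sum_j\mu_{b_j}\le\delta$, we obtain
$$\sum_j\frac{y_j}{e_{b_j}}\le\sum_j\frac{y_j}{\delta_0+y_1+\dots+y_j}\le\ln(1+\delta/\delta_0)\le\iota.$$

Sum over lengths and over maximal light intervals, and add the heavy blocks:
$$\sum_{b\in\mathcal B'}\frac{\mathcal J_{x,\delta}(D^b)}{e_b}\le\frac{\iota w}\delta(1+3\ell\iota)\le\frac{3\iota^3w}\delta.$$
By (A.3) and $e_b\ge\delta_0$, the set $\mathcal B'$ contributes at most $6\iota^4w+2\iota w$. The total is at most $6\iota^4w+6\iota w\le7\iota^4w$. □

Define the Bellman residual and a normalized version of it, with $0/0=0$:
$$\rho^k(x)=(G^{k-1}(x)-P_xU^{k-1})_+,\qquad z^k(x)=\frac{\rho^k(x)^2}{B\rho^k(x)+w^{k-1}\mathcal E^{k-1}(x)}\in[0,1].$$
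Both are determined before episode $k$. On $\Omega_0$ the positive part has no effect. Let $d^k(x)$ be the probability that episode $k$ visits $x$, given the past and $s^k_1$.

**Lemma A.5.** *With probability at least $1-p/2$, the event $\Omega_0$ holds and every $x$ satisfies*
$$\sum_{k=1}^Kd^k(x)z^k(x)\le\Gamma:=3400\,\iota^8.$$

*Proof.* Work on $\Omega_0$ and suppose episode $k$ visits $x$. Let $N_b\ge1$ be the sample count of $(x,b)$ after this visit. By (A.2) and Lemma A.1, we have $\rho^k(x)\le\alpha_k+\beta_k$, where
$$\alpha_k=G^{k-1}(x)-G^k(x)+52\iota^2\sum_{b\in\mathcal I(k-1)}\frac{\mu_b}{N_b},\qquad\beta_k=11\iota\sum_{b\in\mathcal I(k-1)}\frac{\sigma_b}{\sqrt{N_b}}.$$

For $v\ge0$, the map $\rho\mapsto\rho^2/(B\rho+v)$ is nondecreasing and $1/B$-Lipschitz. For $v>0$ it is at most $\rho^2/v$. Cauchy–Schwarz gives $\beta_k^2\le121\iota^2\mathcal E^{k-1}(x)\sum_b\sigma_b^2/(e_bN_b)$. Therefore
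$$z^k(x)\le\frac{\alpha_k}B+\frac{121\iota^2}{w^{k-1}}\sum_{b\in\mathcal I(k-1)}\frac{\sigma_b^2}{e_bN_b}.\tag{A.4}$$
For $k=1$ the sums are empty, and (A.4) still holds.

Now sum (A.4) over the visits to $x$. For a fixed block, $N_b$ runs through $1,2,\dots$, so its reciprocals sum to at most $1+\ln K\le\iota$. By telescoping and (A.1), the first terms total at most $1+52\iota^4$.

For the second terms, group the episodes by the value of $\lfloor\log_2(w^{k-1}/L)\rfloor$. There are at most $\iota$ groups. If a group starts at $k-1=t_0$, then $w^{k-1}\ge w^{t_0}/2$ throughout it. By Lemma A.4, the group contributes at most $121\iota^2\cdot\iota\cdot14\iota^4$.

So $z^k(x)$ sums to at most $1695\iota^8$ over the visits to $x$. Finally, apply Lemma C.3 with $y=\iota$ to $\xi_k=z^k(x)\mathbb 1\{\text{episode }k\text{ visits }x\}$. The union bound over $x$ costs $HSAe^{-\iota}\le p/4$. □

*Proof of Theorem 4.3.* Work on the event of Lemma A.5. Fix $k$, and write $t=k-1$ and $\pi=\pi^k$.

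**Step 1: a comparison kernel.** We choose a kernel $P'$ and let $\mathbb E'$ denote expectation under $(\pi,P')$ started at $s^k_1$. Let $q(x)$ be the resulting visitation probability. Let $\mathrm{tv}(x)$ be the TV distance between the rows of $P'$ and $P^0$ at $x$. We require

$$P_x(U^t-U^\pi)\le P'_x(V^t-V^\pi),\qquad \lambda\sum_xq(x)\,\mathrm{tv}(x)\le B,\qquad q\le Cd^k.\tag{A.5}$$

Under Assumption 4.1, take $P'=P^0$. The first property holds because $U^t=[V^t]_L$, $U^\pi=[V^\pi]_L$ and $V^t\ge V^\pi$. The other two are trivial.

Under Assumption 4.2, take $P'=P^\dagger$, so the third property is assumed. Proposition 3.1 gives
$$P_xU^t\le P'_xV^t+\lambda\,\mathrm{tv}(x),\qquad P_xU^\pi=P'_xV^\pi+\lambda\,\mathrm{tv}(x).$$
Subtracting gives the first property. Unrolling the equality from the first triple $x_1$ gives $\lambda\sum_xq(x)\mathrm{tv}(x)\le P_{x_1}U^\pi\le P_{x_1}U^\star\le B$.

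**Step 2: the residuals control the error.** Let $R_k=\sum_xq(x)\rho^k(x)$. At a greedy triple $x=(h,s,a)$,
$$(V^t_h-V^\pi_h)(s)=\rho^k(x)+P_x(U^t-U^\pi).$$
Iterating with (A.5) gives $\mathbb E'(V^t_h-V^\pi_h)(s_h)\le R_k$ for every $h$. Taking $h=1$ and using optimism,
$$\varepsilon_k\le R_k.\tag{A.6}$$

For $h\ge2$, the same bound and (A.5) give
$$\min_s(U^t_h-U^\star_h)(s)\le\mathbb E'P_{x_{h-1}}(U^t-U^\pi)\le R_k.$$
The function $U^t_h-U^\star_h$ has span at most $2L$. Hence $w^t\le R_k+3L$.

**Step 3: summation.** By Lemma A.3,
$$\mathcal E^t(x)\le\Psi^t_h(s)-P'_x\Psi^t+\iota^3L\,\mathrm{tv}(x).$$
Telescoping under $\mathbb E'$, with (A.5) and $L\le\lambda$, gives $\sum_xq(x)\mathcal E^t(x)\le2\iota^3B$.

Put $Z_k=\sum_xd^k(x)z^k(x)$. By Cauchy–Schwarz,
$$R_k^2\le\Big(\sum_xq(x)z^k(x)\Big)\big(BR_k+2\iota^3Bw^t\big)\le6\iota^3CB\,Z_k\,(R_k+L).\tag{A.7}$$

The map $y\mapsto y^2/(y+L)$ is increasing, and $\sum_kZ_k\le\Gamma HSA$. So (A.6) and (A.7) prove the first claim with $c=20400$. Cauchy–Schwarz then gives $\mathrm{Regret}(K)^2\le\Lambda(LK+\mathrm{Regret}(K))$, which implies the second.

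Under Assumption 4.1, we have $\varepsilon_k\le G^t(x_1)-P_{x_1}U^\pi\le L$. Hence $\sum_k\varepsilon_k^2\le2L\Lambda$ and $\mathrm{Regret}(K)\le\min\{LK,\sqrt{2L\Lambda K}\}$. □

*Remark A.6.* Under Assumption 4.1 the rewards need not be known in advance. Use the value $1$ in place of each unseen reward. Lemmas A.1–A.5 are unchanged, and so is (A.7), because $w^t\le2L$. The right side of (A.6) gains the expected number of unseen triples visited in episode $k$. By Lemma C.3, these numbers total at most $(2+2\iota)HSA$, except with probability $p/4$. Since $\varepsilon_k\le1+L$, the regret is $\tilde O((1+L)\sqrt{HSAK})$ for all $K$.

### A.2. Proof of Theorem 4.4

Work on the event of Lemma A.5. Fix $k$, put $t=k-1$, and take expectations over a nominal trajectory of $\pi^k$. Let $\tau$ be its first step with a positive gap, or $\infty$ if there is none. Put
$$Y_k=\mathbb E\sum_{h\ge\tau}\mathrm{gap}(x_h).$$

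Clipping at $L$ is monotone and 1-Lipschitz. So at a greedy triple $x=(h,s,a)$,
$$(V^\star_h-V^{\pi^k}_h)(s)\le\mathrm{gap}(x)+P_x(V^\star-V^{\pi^k}),$$
$$\mathrm{gap}(x)+(V^t_h-V^\star_h)(s)\le\rho^k(x)+P_x(V^t-V^\star).$$
The first inequality gives $\varepsilon_k\le Y_k$. Summing the second from the stopping time $\tau$, and using $V^t\ge V^\star$, gives $Y_k\le\mathbb E\sum_{h\ge\tau}\rho^k(x_h)$.

Let $g(x)=\max\{\mathrm{gap}(x),\mathrm{gap}_{\min}\}$. A greedy triple has $\mathrm{gap}(x)\le G^t(x)-P_xU^\star\le L$. Hence $g(x_h)\le L$ for $h\ge\tau$. At such triples, the definition of $z^k$, the bound $w^t\le2L$ and the AM–GM inequality give
$$\rho^k\le Lz^k+\sqrt{2Lz^k\mathcal E^t}\le\frac{3\iota^3L^2z^k}g+\frac{g\,\mathcal E^t}{4\iota^3L}.$$

Lemma A.3 gives both $\mathcal E^t\le\iota^3L$ and $\mathbb E\sum_{h\ge\tau}\mathcal E^t(x_h)\le\iota^3L\Pr(\tau\le H)$. Since $g\le\mathrm{gap}+\mathrm{gap}_{\min}$,
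$$\mathbb E\sum_{h\ge\tau}\frac{g(x_h)\mathcal E^t(x_h)}{4\iota^3L}\le\frac{Y_k}4+\frac{\mathrm{gap}_{\min}\Pr(\tau\le H)}4\le\frac{Y_k}2.$$
Therefore $Y_k\le6\iota^3L^2\sum_xd^k(x)z^k(x)/g(x)$. Sum over $k$ and apply Lemma A.5. □

## B. Proof of the Lower Bounds in Section 4

Both proofs use one family of instances, which we call the *core*. Its parameters are a horizon $H_1\ge\max\{4,L\}$ and a bias $\epsilon\in(0,1/4]$. Its states are $s_f,s_g,v_1,\dots,v_n$, where $n=S-2$. Let $T=\lfloor H_1/2\rfloor$.

- The states $s_f$ and $s_g$ are absorbing. At step 1, each $v_i$ moves to a uniformly random $v_j$.
- At steps $2,\dots,T+1$, one action at $v_i$ waits at $v_i$. The other $A-1$ actions are *gambles*, which move to $s_g$ with probability $1/2$ and otherwise to $s_f$.
- At step $T+1$, waiting also leads to $s_g$ or $s_f$ with equal probability. At later steps, $v_i$ moves to $s_f$.
- Each $v_i$ thus has $M=T(A-1)\ge2$ gambles. One hidden gamble $\theta_i$ has success probability $1/2+\epsilon$ instead.
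- The state $s_g$ pays $L/H_1$ at steps $T+2,\dots,H_1$. All other rewards are zero.
- Finally, every transition is redirected to $s_f$ with probability $1/(2H_1)$.

All values lie in $[0,L)$, so clipping is inactive. There are at least $H_1/4$ paying steps, and a trajectory escapes redirection with probability at least $1/2$. So $\omega:=V_1(s_g)\ge L/8$. Also, $nM\ge H_1SA/18$.

Let $y^\pi_i(\theta)$ be the probability that $\pi$, started at $v_i$ at step 2, plays gamble $\theta$ when redirections are switched off. Then $\sum_\theta y^\pi_i(\theta)\le1$, and

$$V^\star_1(v_1)-V^\pi_1(v_1)=\frac{\epsilon\omega}n\sum_{i=1}^n\big(1-y^\pi_i(\theta_i)\big).\tag{B.1}$$

Every positive gap equals $\epsilon V_h(s_g)$ for some $h\le T+1$, and so is at least $\epsilon\omega$.

**Lemma B.1.** *Suppose each episode enters the core at $v_1$ with probability $1/C$, and at $s_g$ otherwise. Suppose the rest of the environment does not depend on $\theta_1,\dots,\theta_n$, which are independent and uniform. Then, for any learner, the expected sum of (B.1) over $\pi^1,\dots,\pi^K$ is at least*
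$$\frac{\epsilon\omega}4\min\Big\{K,\frac{CnM}{32\epsilon^2}\Big\}.$$
*For $\epsilon=\frac14\min\{1,\sqrt{CnM/K}\}$, this is at least $\frac\omega{32}\min\{K,\sqrt{CnMK}\}$.*

*Proof.* Let $K_0=\min\{K,\lceil CnM/(32\epsilon^2)\rceil\}$. Fix $i$ and all other hidden gambles. Let $\mathbb P_\theta$ be the law of the learner's random seed and first $K_0-1$ episodes when $\theta_i=\theta$. Let $\mathbb P_0$ be the same law when every gamble at $v_i$ is fair. These data determine
$$\bar y(\theta)=K_0^{-1}\sum_{k\le K_0}y^{\pi^k}_i(\theta)\in[0,1].$$

An episode reaches $v_i$ at step 2 with probability at most $1/(Cn)$, and then gambles at most once. One play of $\theta$ contributes KL divergence at most $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$. By the chain rule,
$$\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{4\epsilon^2(K_0-1)}{Cn}.$$
Pinsker's and Jensen's inequalities give
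$$\frac1M\sum_\theta\mathbb E_\theta\bar y(\theta)\le\frac1M+\sqrt{\frac{2\epsilon^2(K_0-1)}{CnM}}\le\frac34.$$
Substituting into (B.1) gives the lower bound $\epsilon\omega K_0/4$. For the stated $\epsilon$, we have $CnM/(32\epsilon^2)\ge K/2$. □

### B.1. Proof of Theorem 4.5

Use the core alone, with $H_1=H$, $C=1$ and initial state $v_1$. It satisfies Assumption 4.1, and $s_f$ lies in every support. The second bound of Lemma B.1 proves the first claim. The first bound, with $\epsilon=\Delta/\omega\le1/4$, proves the second claim. □

### B.2. Proof of Theorem 4.6

Here $L=\lambda$. Let $J=\lfloor B/(8\lambda)\rfloor\ge1$ and $H'=\lfloor H/J\rfloor\ge\max\{8,4\lambda\}$. Put $H_0=\lfloor H'/2\rfloor$. We first build a *segment* of $H'$ steps.

- At step 1 there is no reward. Every state moves to $v_1$ with probability $1/C$, and to $s_g$ otherwise.
- At steps $2,\dots,H_0$, the state $v_1$ stays put and pays nothing. Every other state pays $1$ and moves to $s_g$.
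- The last $H_1=H'-H_0$ steps form a core.

Fix $\pi$, and let $v\le\omega$ be its value in the core from $v_1$. For $2\le h\le H_0$, backward induction in (3.1) shows that $v_1$ uniquely minimizes $V^\pi_h$, with value $v$. It also shows
$$V^\pi_h(s_g)-v\ge\min\{H_0-h+1,\ 1+\lambda\}.$$
At $h=2$ this exceeds $\lambda$, because $H_0-1>H'/4\ge\lambda$.

By Proposition 3.1, the worst-case kernel therefore sends all mass to $v_1$ at step 1. It agrees with the nominal kernel at every triple it reaches afterwards. So the visitation ratio is at most $C$. The value of the segment is $v+(1-1/C)\lambda\le2\lambda$ from every initial state. Its suboptimality is thus exactly (B.1), and all of its clipped values are at most $2\lambda$.

Now concatenate $J$ segments with independent hidden gambles, and fill any remaining steps with zero rewards. The value at the start of a segment does not depend on the state, and clip commutes with adding a constant. Hence values and suboptimalities add across segments, and $U^\star\le2\lambda J\le B$. Each segment resets the state distribution, so the visitation ratio remains at most $C$. Assumption 4.2 therefore holds.

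Apply Lemma B.1 to each segment. The regret, averaged over the hidden gambles, is at least
$$\frac{J\lambda}{256}\min\big\{K,\sqrt{CH_1SAK/18}\big\}.$$
Since $J\lambda\ge B/16$ and $JH_1\ge H/4$, this is at least $c'\min\{BK,\sqrt{C\lambda B\,HSAK}\}$. □

## C. Auxiliary Lemmas

**Lemma C.1** (Feige, 2006, Theorem 1). *If $X_1,\dots,X_n$ are independent and nonnegative with common mean $\mu>0$, then $\Pr(\sum_iX_i<(n+1)\mu)\ge1/13$.*

**Lemma C.2** (One-sided Bernstein inequality; Boucheron et al., 2013, Chapter 2). *If $X_1,\dots,X_n$ are i.i.d. and nonnegative with mean $\mu$ and variance $\sigma^2$, then with probability at least $1-e^{-y}$,*
$$\sum_i(\mu-X_i)\le\sqrt{2n\sigma^2y}+\tfrac23\mu y.$$

**Lemma C.3.** *Let $\xi_1,\dots,\xi_K\in[0,1]$ be adapted, with conditional means $\bar\xi_k$ given the past. With probability at least $1-e^{-y}$, we have $\sum_k\bar\xi_k\le2\sum_k\xi_k+2y$.*

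*Proof.* On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$. So $\exp\sum_{j\le k}(\bar\xi_j/2-\xi_j)$ is a supermartingale. Apply Markov's inequality. □
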